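# The square-root cost of incomputability for autonomous information engines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithmic negentropy $J(x)=(n-K(x\mid n))\ln 2$ limits the work, in units of $k_BT$, that can be drawn from an $n$-bit string $x$. Since $K$ is incomputable, it has been unclear how closely one device can approach this limit. We answer the question for autonomous engines: computable, time-homogeneous systems with a finite partition function, whose output is the long-run mean height of a weight lifted from the floor. Given unlimited time, a single machine with finitely many local rules and no clock extracts $J-\sqrt{8J}-O(1)$ from every string with $J\ge0$. For classical engines that start with $O(\log n)$ free energy of their own, the constant $\sqrt8$ is optimal, and the least worst-case loss on $n$-bit strings is $\sqrt{2n\ln2}+O(\log n)$. Under the same restriction, finite-dimensional quantum engines whose equilibrium state commutes with the height lose at least $\sqrt{n\ln 2}-O(\log n)$ in the worst case.

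## I. Introduction

A thermodynamic potential measures a capacity for work if two things are true: no process extracts more than it allows, and some process comes close. For ensembles, quasistatic processes supply the second half. For individual states, Bennett [1] proposed that the capacity is set by the length $K$ of the state's shortest program. In units of $k_BT$, an $n$-bit string would then be worth its **negentropy**
$$J(x):=\big(n-K(x\mid n)\big)\ln2 .$$
Ebtekar and Hutter [2] made the first half rigorous for Markovian dynamics, and concluded that algorithmic entropy determines the work available from a state. However, the engine they exhibit uses a fixed compression algorithm, and every such algorithm misses nearly all of the negentropy of some strings.

The second half faces two obstacles. One is that $K$ is incomputable. The other appears when we try to get around this by waiting. An operator could test more and more programs, raising a weight whenever a shorter one turns up. That protocol needs a clock which runs for longer than any computable function of $n$. In an inclusive model, such as that of [2], the clock is part of the system, and setting it can cost far more free energy than the fuel contains.

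We therefore ask what an **autonomous** engine can do. Its dynamics are computable and do not change with time, and its partition function is finite. It lifts a weight from the floor, and its output $W(x)$ is the weight's long-run mean height. Write $N:=n\ln2$ and $J_+:=\max(J,0)$. For classical engines that start with $O(\log n)$ free energy of their own, we prove the following.

1. Every engine satisfies $W\le J+O(\log n)$ on every string.
2. One machine, with finitely many local rules obeying detailed balance, satisfies $W\ge J-\sqrt{8J_+}-6$ on every string. Another satisfies $W\ge J-\sqrt{2N}-10$.
3. No engine improves the constant $\sqrt8$. Moreover, for each $n$, every engine loses at least $\sqrt{2N}-O(\log n)$ on some $n$-bit string.

Thus, algorithmic negentropy is the capacity for work to first order, and it carries an unavoidable second-order correction. The correction is due to incomputability: an engine that is told $K(x\mid n)$ loses only a logarithmic amount.

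Two ideas drive the proofs. The first is that a **decompressor**, run backward by thermal noise, is a universal engine. Its weight needs an upward bias in order to follow each new discovery, and the bias costs work. The second is a **semicomputable free energy**, which lets a short program find fuel on which a given engine must keep paying that cost.

*Article outline.* Section II reviews earlier work, and Section III defines the model. Section IV proves the three claims above. Section V treats general base systems, isolates the source of the loss, and extends the square-root lower bound to finite-dimensional quantum engines. Section VI discusses limitations. The appendices contain the local machine and the quantum proof.

## II. Background

Zurek [3] and Gács [4] developed Bennett's proposal into a definition of physical entropy. Zurek also observed that a demon cannot compute shortest programs, so its efficiency must fall short of the ideal. Baumeler and Wolf [5] bracket a string's work value between the gain of a fixed compressor and Bennett's value. The gap between these bounds can be nearly the whole length of the string. Li and Vitányi [6] study how reversible computers trade time for erasure cost, counting erased bits without charging for the clock. Kolchinsky [7] derives an algorithmic bound on the heat of a single computation, and approaches it with driven protocols designed for a prescribed computation.

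Autonomous information engines were modeled by Mandal and Jarzynski [8]. The closest achievability result we know is due to Merhav [9]. He shows that cascades of finite-state ratchets attain an individual sequence's capacity as measured by block Lempel–Ziv complexity, and he identifies the minimax loss of memoryless cascades with the redundancy of universal coding. His benchmark is computable. Ours is not, and this produces a loss of a different kind.

Our machine is a Brownian computer in the sense of [1]. Norton [10] and Strasberg et al. [11] find that such computers produce entropy logarithmic in the number of steps; see also Doty et al. [12]. That cost would be fatal here. We avoid it by giving scratch space an energy, so that all intermediate configurations together have little equilibrium weight.

We borrow three further ideas. The analysis of a Turing machine whose steps may be reversed goes back to Post [13]; see also [14]. Waiting for a learner to commit, and then extending its input adversarially, is the method of Gold [15] and Legg [16]. Our free energy is modeled on the representation of relative entropy as an integral of positive parts [17]. To our knowledge, the square-root law and the inequality behind it (Lemma 4) are new.

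## III. Preliminaries

### A. Negentropy

Let $\mathcal B:=\{0,1\}$, $\mathbb Z^+:=\{0,1,\ldots\}$, and $t_+:=\max(t,0)$. We measure energy in units of $k_BT$, and take $n\ge2$. For the prefix complexity $K$, we use these standard facts [18]: it is upper semicomputable, $-O(1)\le J\le N$, and Kraft's inequality gives
$$\sum_{x\in\mathcal B^n}e^{J(x)}\le2^n.\tag{1}$$
In addition, if a set of at most $2^ne^{-h}$ strings can be enumerated from $n$ and $k$ further bits, then its members satisfy
$$J(x)\ge h-O(k+\log n).\tag{2}$$

### B. Autonomous engines

A **classical engine** consists of the following data for each $n$:

- a measurable space $\Omega$, a finite measure $\pi$, and a Markov kernel $P$ with $P\pi=\pi$;
- a **height** $w:\Omega\to\mathbb Z^+$, with $\pi(w=h)\le e^{-h}$ for all $h$;
- for each $x\in\mathcal B^n$, an initial probability distribution $\mu_x$ supported on $\{w=0\}$;
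- a **reserve** $F\ge0$, such that
$$2^{-n}\sum_x\mu_x\le e^F\pi.\tag{3}$$

In the standard example, a state $(y,m,h)$ lists the fuel, the machine's internal state, and the height. The Gibbs measure is
$$\pi(y,m,h)=2^{-n}\gamma(m)e^{-h},\tag{4}$$
where $\gamma$ is the machine's equilibrium distribution. If the machine starts with distribution $\eta$, then $F=\ln\sup(\eta/\gamma)$ bounds the free energy that it brings along. A thermalized random seed adds nothing to $F$, while a clock with $\tau$ equal-energy states, set to zero, adds $\ln\tau$.

The definition does not require detailed balance. It also allows $P$ to be a deterministic measure-preserving map on a continuous phase space, with no Markovian coarse-graining.

Let $A_t:=t^{-1}\sum_{i<t}P^i$. Let $\pi_h$ be the restriction of $\pi$ to $\{w=h\}$, and let $\|\xi\|_+$ be the mass of the positive part of a signed measure $\xi$. An engine is **computable** if one program computes $\|A_t\xi\|_+$ and $(A_t\xi)(w=h)$ to any precision, given $n,t,h$ and a finite rational combination $\xi$ of the measures $\mu_x$ and $\pi_{h'}$. For countable $\Omega$, it suffices that $P$, $\pi$, $w$, the $\mu_x$, and the masses $\pi(w=h)$ be computable.

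A **local machine** is an engine of the form (4) in which a finite-state head moves along the fuel and a scratch track. Each transition alters a bounded neighborhood of the head and changes the height by at most one. The rules form a finite table, independent of $n$, and satisfy detailed balance. The machine starts in a designated **idle** state.

When proving limits on engines, we round $F$ up to an integer and write $R:=n+F$. Constants in $O(\cdot)$ may depend on the reference computer and on the engine's program, but not on $n$ or $x$.

### C. Long-run averages

We use two classical theorems on Markov operators with a finite stationary measure [19]. Let $\mathcal I$ be the $\sigma$-algebra of invariant sets.

*Mean ergodic theorem.* For $f\in L^1(\pi)$, the measures $A_t(f\pi)$ converge in total variation to
$$\Pi(f\pi):=\mathbb E_\pi[f\mid\mathcal I]\,\pi .$$

*Hopf's maximal inequality.* For bounded $f\ge0$ and $\lambda>0$, we have $\pi(\sup_tA_t^*f>\lambda)\le\lambda^{-1}\int f\,d\pi$, where $A_t^*$ is the action on functions.

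The **work** extracted from $x$ is
$$W(x):=\lim_{t\to\infty}\int w\,d(A_t\mu_x)=\int w\,d(\Pi\mu_x).$$
The limit exists because $A_t\mu_x\le e^R\pi$ and $w$ is $\pi$-integrable. Markov operators do not increase $\|\cdot\|_+$, and $\Pi=\Pi A_t$. Hence,
$$\|\Pi\xi\|_+=\inf_t\|A_t\xi\|_+ .\tag{5}$$

## IV. Theoretical analysis

### A. The upper limit

The second law in [2] contains a term for the complexity of the elapsed time, which is unbounded in our limit. We first check that waiting forever opens no loophole.

**Theorem 1.** *Every computable classical engine satisfies $W(x)\le J(x)+F+O(\log R)$ for all $x\in\mathcal B^n$.*

*Proof.* For $1\le h\le2R$, let
$$\mathcal A_h:=\{x:\ \sup_t\,(A_t\mu_x)(w\ge h)>2/R\}.$$
This set is enumerable from $(n,R,h)$. Put $\varphi:=\sup_tA_t^*1_{w\ge h}\le1$. Each $x\in\mathcal A_h$ has $\int\varphi\,d\mu_x>2/R$, and so $\mu_x(\varphi>1/R)\ge1/R$. Summing over $x$, and using (3) and Hopf's inequality,
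$$|\mathcal A_h|/R\le2^ne^F\,\pi(\varphi>1/R)\le2^ne^F\cdot2Re^{-h}.$$
By (2), members of $\mathcal A_h$ have $h\le J(x)+F+O(\log R)$. For every larger $h\le2R$, therefore, $(\Pi\mu_x)(w\ge h)\le2/R$. For $h>2R$, this probability is at most $2e^{R-h}$. Summing over $h\ge1$ gives the claim. ∎

### B. A universal engine

The next lemma reduces engine design to the choice of a decoder. It is proved in Appendix A.

**Lemma 2.** *Let $d$ be a partial computable function that maps a string $y$ and a height $h\le|y|$ to a string of length $|y|$, with $d(y,0)=y$. Let $\bar w(x)$ be the mean of $h$ when the pairs with $d(y,h)=x$ are weighted by $e^{-h}$. For each $\varepsilon\in(0,1]$, there is a computable local machine with $F\le\varepsilon$ such that, on every input $x$, the limiting probability of being idle is at least $1-\varepsilon$, and $W(x)\ge\bar w(x)-1$.*

We will give $x$ about $e^{h+v(h)}$ encodings at height $h$, for an increasing **schedule** $v$. The weight then drifts upward with bias $v'$. It can climb to within about $v$ of $J(x)$, and it lags about $1/v'$ below its ceiling. The loss is thus about $v+1/v'$, which motivates the two schedules below.

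**Theorem 3 (Universal engines).** *For each $\varepsilon\in(0,1]$, there are two computable local machines with $F\le\varepsilon$, each idle with limiting probability at least $1-\varepsilon$. For all $n$ and $x\in\mathcal B^n$, they satisfy, respectively,*
$$W(x)\ge J(x)-\sqrt{8J_+(x)}-6,\qquad W(x)\ge J(x)-\sqrt{2N}-10 .$$

*Proof.* We use heights $0\le h\le N$, and one of the schedules
$$v(h)=\sqrt{2h}\qquad\text{or}\qquad v(h)=\sqrt{2N}-\sqrt{2(N-h)}.$$
Set $M_0:=1$, and compute integers $M_h$ with
$$0\le M_h-M_{h-1}e^{1+v(h)-v(h-1)}\le2 .$$
Then $M_h$ is increasing, $M_h\ge e^h$, and $M_he^{-h-v(h)}$ is nondecreasing. The rounding at step $h$ adds at most $2e^{-h}$ to $\ln M_h$, so $\ln M_h\le h+v(h)+2$.

Call $x$ **eligible** at height $h\ge1$ if $e^{J(x)}\ge M_h$, and call every string eligible at height $0$. For $h\ge1$, the eligible strings can be enumerated without repetition, and by (1) there are at most $2^n/M_h$ of them. Read $y\in\mathcal B^n$ as an integer. Let $d(y,h)$ be the string at position $\lfloor y/M_h\rfloor$ in this enumeration, counting from zero, if there is one. Each eligible string then has exactly $M_h$ encodings at height $h$.

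Let $H$ be the greatest height at which $x$ is eligible. Then $H\le J_+(x)$, and
$$J(x)\le H+v(H)+5.\tag{6}$$
Indeed, either $J(x)\le N<H+1$, or else $J(x)<\ln M_{H+1}$ and $v(H+1)\le v(H)+\sqrt2$.

The mean $\bar w(x)$ uses the weights $M_he^{-h}$ on $\{0,\ldots,H\}$. Their ratio to $e^{v(h)}$ is nondecreasing. Hence $\bar w(x)\ge H-\lambda$, where $\lambda$ is the mean of $H-h$ under the weights $e^{v(h)}$.

For the first schedule, $\lambda=0$ if $H=0$. Otherwise, concavity gives $v(h)-v(h-1)\ge1/\sqrt{2H}$ for $h\le H$. Comparison with a geometric distribution yields
$$\lambda\le\big(e^{1/\sqrt{2H}}-1\big)^{-1}\le\sqrt{2H}.$$
By (6), $\bar w(x)\ge J(x)-2\sqrt{2H}-5\ge J(x)-\sqrt{8J_+(x)}-5$.

For the second schedule, put $z:=\sqrt{2(N-H)}$. Extending the weights to all integers $h\le H$ only increases $\lambda$. Comparing sums with integrals, and substituting $\sqrt{2(N-t)}=z+u$,
$$\lambda\le1+\frac{\int_{-\infty}^H(H-t)e^{v(t)}dt}{\int_{-\infty}^He^{v(t)}dt}
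=1+\frac{\int_0^\infty(zu+u^2/2)(z+u)e^{-u}du}{\int_0^\infty(z+u)e^{-u}du}
=1+\frac{z^2+3z+3}{z+1}\le z+4 .$$
Since $v(H)+z=\sqrt{2N}$, (6) gives $\bar w(x)\ge J(x)-\sqrt{2N}-9$.

Lemma 2 completes the proof in both cases. ∎

Neither machine ever knows that it has found the shortest program. Nonetheless, its state converges in distribution. At any sufficiently late time, we can detach the fuel and the weight, and with high probability the machine is back in its initial state.

### C. A semicomputable free energy

We now turn to the converse. Fix a computable classical engine. For a prefix $a$ of length $j\le n$, let $\mu_a$ and $W(a)$ be the averages of $\mu_x$ and $W(x)$ over the strings $x\in\mathcal B^n$ that extend $a$. This ensemble has negentropy $J_j:=j\ln2$, and (3) gives $\mu_a\le e^{F+J_j}\pi$.

We would like to search for a prefix with small $W(a)$. However, a finite simulation cannot rule out that the weight will rise later. Instead, we use a quantity that further relaxation can only decrease. For $\theta\ge0$ and $0\le s\le\ln2$, define
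$$\sigma_\theta:=R^{-4}e^\theta(\theta-w)_+\,\pi,\qquad
\Phi_s(a):=\int_0^\infty\big\|\Pi(\mu_a-e^{-s}\sigma_\theta)\big\|_+\,d\theta,\qquad\Phi:=\Phi_0 .$$
Up to logarithmic terms, $\Phi(a)$ plays the role of the free energy left after equilibration. Define the corresponding **dissipation** $V$, and the **loss** $\rho$, by
$$V(a):=F+J_j+4\ln R+2j/R-\Phi(a),\qquad\rho(a):=F+J_j-W(a)+4\ln R+5 .$$

**Lemma 4.** *Suppose $R$ exceeds a suitable absolute constant. Then $V$ is lower semicomputable given $(n,F)$, the empty prefix has $V(\emptyset)\ge0$, and every prefix has $V(a)<\rho(a)$. For $|a|<n$,*
$$\max_{b\in\mathcal B}V(ab)\ge V(a)+\frac{\ln2}{\rho(a)-V(a)}.\tag{7}$$

In words, the less free energy an engine leaves unharvested on $a$, the more it must dissipate on one of the extensions of $a$.

*Proof.* The integrand of $\Phi(a)$ is nonincreasing in $\theta$, and is at most $\|\mu_a-\sigma_\theta\|_+\le1$. Since $\mu_a$ is supported on $\{w=0\}$, the integrand vanishes for $\theta\ge F+J_j+4\ln R$. This proves $V(\emptyset)\ge0$. By (5), the integrand is upper semicomputable. The integral is the infimum of its left Riemann sums over a bounded interval, so it is upper semicomputable too.

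Next, write $\Pi\mu_a=p\pi$, where $p\le e^R$ is $\mathcal I$-measurable. Let $\langle\cdot\rangle$ denote expectation under $p\pi$, so that $W(a)=\langle w\rangle$. Put
$$L(\theta):=\mathbb E_\pi[(\theta-w)_+\mid\mathcal I].$$
This function of $\theta$ is continuous, nondecreasing and unbounded, with $0\le L(\theta)\le\theta$. Fix $s$. Wherever $p>0$, there is a unique $\Theta>0$ with
$$R^{-4}e^{\Theta-s}L(\Theta)=p,\tag{8}$$
and $\Theta$ is $\mathcal I$-measurable. The definition of $\Phi_s$ becomes
$$\Phi_s(a)=\Big\langle\int_0^\infty\Big(1-\frac{R^{-4}e^{\theta-s}L(\theta)}{p}\Big)_+d\theta\Big\rangle .$$
Evaluating this expression and its derivative gives
$$\Phi_s(a)=\langle\Theta-I\rangle,\qquad\partial_s\Phi_s(a)=\langle I\rangle,\qquad
I:=\int_0^\Theta e^{\theta-\Theta}\frac{L(\theta)}{L(\Theta)}\,d\theta\in[0,1].\tag{9}$$
For each $h\ge0$, we have $\int_0^\Theta e^{\theta-\Theta}(\theta-h)_+d\theta=(\Theta-h)_+-(1-e^{h-\Theta})_+$. Therefore,
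$$I=1-\frac{G}{L(\Theta)},\qquad G:=\mathbb E_\pi[(1-e^{w-\Theta})_+\mid\mathcal I]\in[0,1].\tag{10}$$

We now show that the height rarely approaches $\Theta$. If $L(\Theta)\ge1$, then (8) implies $L(\Theta)\le\Theta\le R+4\ln R+1\le2R$. Thus $L(\Theta)\le2R$ in all cases, and (8) gives $pe^{-\Theta}\le2R^{-3}$. Since $\pi(w=h)\le e^{-h}$, it follows that $\langle e^{w-\Theta}1_{w=h}\rangle\le2R^{-3}$ for every $h$. Hence, the variable
$$Z:=e^{w-\Theta}1_{w<2R}+w1_{w\ge2R}$$
satisfies
$$\langle Z\rangle\le4R^{-2}+e^R\sum_{h\ge2R}he^{-h}\le1/R .$$
Both $\min(1,e^{w-\Theta})$ and $(w-\Theta)_+$ are at most $Z$. The first of these bounds gives $\langle G\rangle\ge1-1/R$. By (9), $\langle\Theta\rangle\le\Phi_s(a)+1\le\Phi(a)+\ln2+1$, so the second gives
$$0\le\langle L(\Theta)\rangle=\langle\Theta\rangle-W(a)+\langle(w-\Theta)_+\rangle\le\Phi(a)-W(a)+2 .$$
Put $\Delta:=\Phi(a)-W(a)+3$. Since $2j/R\le2$, we have $1\le\Delta\le\rho(a)-V(a)$. In particular, $V(a)<\rho(a)$.

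By the Cauchy–Schwarz inequality and $\sqrt G\ge G$,
$$\Big\langle\frac G{L(\Theta)}\Big\rangle\ge\frac{\langle G\rangle^2}{\langle L(\Theta)\rangle}\ge\frac1\Delta-\frac2R .$$
Substituting into (9) and (10), and integrating over $s$,
$$\Phi_{\ln2}(a)\le\Phi(a)+\ln2-\frac{\ln2}\Delta+\frac2R.\tag{11}$$

Finally, $\mu_a=(\mu_{a0}+\mu_{a1})/2$, and all nonnegative numbers satisfy
$$\tfrac12(p_0-t)_++\tfrac12(p_1-t)_+\le\Big(\frac{p_0+p_1}2-\frac t2\Big)_+ .$$
Applying this to the densities of $\Pi\mu_{a0}$, $\Pi\mu_{a1}$ and $\Pi\sigma_\theta$ gives $\tfrac12\Phi(a0)+\tfrac12\Phi(a1)\le\Phi_{\ln2}(a)$. Together with (11) and $\Delta\le\rho(a)-V(a)$, this is (7). ∎

### D. The loss is unavoidable

**Theorem 5 (Cost of incomputability).** *Consider any computable classical engine.*

*(a) For every $n$, some $x\in\mathcal B^n$ satisfies*
$$W(x)\le J(x)+F-\sqrt{2N}+O(\log R).$$

*(b) If $F=O(\log n)$ and $0<c<\sqrt8$, then there are strings with arbitrarily large $J(x)$ for which*
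$$W(x)<J(x)-c\sqrt{J(x)} .$$

*Proof.* Bounded values of $R$ are absorbed in the error term, so assume Lemma 4 applies. Let $v_0<\cdots<v_n$ be reals computable from $n$, with $v_0<0$. Put
$$r_j:=v_j+\frac{\ln2}{v_{j+1}-v_j}\quad(j<n),\qquad r_n:=v_n .$$

Consider the following search, which starts from the empty prefix. Given a prefix $a$ of length $j<n$ with $V(a)>v_j$, approximate $V(a0)$ and $V(a1)$ from below. As soon as one is seen to exceed $v_{j+1}$, move to that prefix.

If $\rho(a)<r_j$, this step terminates. Indeed, $v_j<V(a)<\rho(a)<r_j$, so (7) gives
$$\max_bV(ab)>v_j+\frac{\ln2}{r_j-v_j}=v_{j+1}.$$
Let $a$ be the last prefix that the search reaches, and $j$ its length. If $j<n$, we have just shown that $\rho(a)\ge r_j$. If $j=n$, then $\rho(a)>V(a)>r_n$.

The prefix $a$ can be computed from $(n,F,j)$. By (2), all of its extensions have $J(x)\ge J_j-O(\log R)$. At least one has $W(x)\le W(a)$. Thus, some $x$ satisfies both
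$$J(x)\ge J_j-O(\log R),\qquad W(x)\le J_j+F-r_j+O(\log R).\tag{12}$$

For (a), put $z_j:=\sqrt{2(N-J_j)}$ and $v_j:=\sqrt{2N}-z_j-1$. Since $z_j^2-z_{j+1}^2=2\ln2$,
$$\frac{\ln2}{v_{j+1}-v_j}=\frac{z_j+z_{j+1}}2\ge z_j-1 .$$
Hence $r_j\ge\sqrt{2N}-2$ for all $j$, and (12) gives the claim.

For (b), choose a rational $q\in(1/2,1)$ with $c<2/\sqrt q$, and put $v_j:=3\sqrt N(j/n)^q-1$. For $0<j<n$, concavity gives $v_{j+1}-v_j\le q(v_j+1)/j$. Therefore,
$$r_j+1\ge(v_j+1)+\frac{J_j}{q(v_j+1)}\ge2\sqrt{J_j/q}.$$
The resulting bound also holds at $j=0$, and at $j=n$ because $3>2/\sqrt q$. Furthermore, the first increment $v_1-v_0$ is the largest. Thus $r_j+1\ge\min\{3\sqrt N,\ \ln2/(v_1-v_0)\}$, which grows as $n^{q-1/2}$.

The logarithmic terms in (12) are therefore $o(r_j)$. With $u:=(J(x)-J_j)_+$, we obtain
$$J(x)-W(x)\ge u+(1-o(1))\,r_j .$$
Since $W\ge0$, this forces $J(x)\to\infty$ as $n\to\infty$. On the other hand,
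$$c\sqrt{J(x)}\le c\sqrt{J_j}+c\sqrt u\le\frac{c\sqrt q}2(r_j+1)+u+\frac{c^2}4 .$$
Since $c\sqrt q/2<1$, the claim follows for all large $n$. ∎

Theorems 3 and 5 determine the least worst-case loss, among computable classical engines with $F=O(\log n)$, to be
$$\boxed{\ k_BT\sqrt{2n\ln2}\ +\ O(k_BT\log n).\ }$$

The fuel used in the proof is a simply describable prefix followed by fair coin flips, and the loss occurs on average over the flips. For typical such strings, the Boltzmann, Gibbs–Shannon and algorithmic entropies agree up to logarithmic terms. The difficulty lies only in how long it takes to recognize the prefix.

## V. Applications

### A. General base systems

The achievability result extends to systems with unequal energies, if we give up locality. Let $\mathcal X$ be a finite set with positive rational Gibbs probabilities $g(x)$. Define
$$J_g(x):=\ln\big(2^{-K(x\mid g)}/g(x)\big).$$
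This is the algorithmic Helmholtz free energy of [2], conditioned on $g$ and measured from its equilibrium value.

**Corollary 6.** *From $g$, one can compute a finite-state Markov chain with computable transition probabilities, obeying detailed balance, which couples the system to a weight and to a register that starts in equilibrium. From every initial state $x$, it extracts*
$$W(x)\ge J_g(x)-\sqrt{8J_g(x)_+}-5 .$$

*Proof.* Let $Q$ be a common denominator of $g$, and let the register be uniform on $\mathbb Z_Q$. Take $M_h$ from the first schedule of Theorem 3, for heights $h\le\ln Q$. Call $x$ eligible at $h\ge1$ if $e^{J_g(x)}\ge M_h$.

By Kraft's inequality, the eligible states satisfy $\sum_xM_hg(x)\le1$. As they are enumerated, we can therefore assign them disjoint sets $I_{x,h}\subset\mathbb Z_Q$ of size $QM_hg(x)$.

At each time step, draw $t\ge1$ with probability $2^{-t}$. Suppose step $t$ of the enumeration announces $(x,h)$, and the current state lies in
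$$\big(\{x\}\times\mathbb Z_Q\times\{0\}\big)\cup\big(\mathcal X\times I_{x,h}\times\{h\}\big).$$
Then resample it from the Gibbs measure conditioned on this set. Otherwise, stay put.

This chain is computable and obeys detailed balance. In the communicating class of $x$, each eligible height $h$ has weight proportional to $M_he^{-h}$. The estimate of $\bar w$ in Theorem 3 now applies. ∎

In physical units, an excess free energy $\Delta\mathcal F\ge0$ yields at least $\Delta\mathcal F-\sqrt{8k_BT\,\Delta\mathcal F}-5k_BT$ of work.

### B. Oracles and deadlines

Two variations show where the square root comes from.

First, suppose the engine is told $K(x\mid n)$. Take the schedule $v(h)=\ln(1+h)$, and connect $x$ only to its encodings at the greatest eligible height $H$. If $H\ge1$, these have at least $H+1$ times the weight of the initial state, so the mean height is at least $H-1$. By (6), the loss is at most $\ln(1+J_+)+O(1)$. The same construction works for any computable prefix code length in place of $K$. A computable engine competing against $K$ cannot use it, because it can never confirm that a height is the last.

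Second, suppose we must collect the work at a computable time $t(n)$. By (3), the mean height at that time, averaged over all strings, is at most $F+O(1)$. We can compute a string whose mean height is also at most $F+O(1)$, and this string has $J(x)\ge N-O(\log R)$. Thus, a computable deadline forfeits nearly all of the negentropy of some string. The unlimited waiting time in Theorem 3 is necessary.

### C. Quantum engines

A **finite-dimensional quantum engine** is defined as in Section III.B, with the following changes. The measure $\pi$ becomes a positive definite matrix, $P$ a quantum channel fixing $\pi$, and the $\mu_x$ density matrices. The height $w$ is a diagonal matrix with entries in $\mathbb Z^+$ that commutes with $\pi$, and $\operatorname{Tr}\pi1_{w=h}\le e^{-h}$. Inequality (3) is read in the operator order.

The engine is computable if all these matrices are computable uniformly in $n$. We place no bound on the dimension. Unitary dynamics commuting with $\pi$ are included.

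**Theorem 7.** *For every computable finite-dimensional quantum engine and every $n$, some $x\in\mathcal B^n$ satisfies*
$$W(x)\le J(x)+F-\sqrt N+O(\log R).$$

The proof is in Appendix B. The finite chain of Corollary 6 can be run on $\mathcal B^n$ with the second schedule, and it is then a quantum engine with loss at most $\sqrt{2N}+O(1)$. Hence, for $F=O(\log n)$, quantum effects in this model can reduce the leading worst-case loss by a factor of at most $\sqrt2$.

## VI. Discussion

We have shown that one physical rule table extracts nearly all of the algorithmic negentropy of every string whose negentropy is large. This supplies the achievability half of the interpretation proposed in [1, 2], without an external clock. It also quantifies Zurek's observation that incomputability limits efficiency. For fuel with $N=10^{23}$ at room temperature, the worst-case loss is about two nanojoules out of four hundred joules. It is a small fraction, but it is exponentially larger than the logarithmic corrections usual in algorithmic thermodynamics.

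The scope of these results should be kept in mind. They concern mean work in the long run, and the machines may be extremely slow. The lower bounds are worst-case statements, so an engine can do better on a restricted family of fuels. They also assume a finite partition function and a floor under the weight; an ideal unbounded clock falls outside the model. The two optimal constants are attained by different machines.

We do not know whether quantum engines can improve on $\sqrt{2N}$. It would also be interesting to find the trade-off between loss and relaxation time, as a function of the fuel's logical depth.

## Appendix A: A decompressor in a heat bath

We prove Lemma 2. Take tape cells $0,1,2,\ldots$. The fuel track holds a marker in cell $0$, the fuel in cells $1,\ldots,n$, and nothing beyond. The machine's internal state is a word over a finite alphabet $\Gamma$, laid over an initial segment of cells. Exactly one letter carries the head and its control state. The idle word is a single blank with control state $q_0$.

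First, we describe a deterministic program. Its instructions may rewrite both tracks near the head, move the head, append or delete a final blank, test for the floor, and lower the weight by one. It has three stages.

1. In state $q_0$, the head must be on the last letter, or else the program is stuck. It appends a blank and moves onto it, until it has passed the fuel. It then leaves $q_0$ permanently.
2. It sweeps back to cell $0$, and is stuck if it meets a nonblank letter.
3. It lowers the weight to the floor, counting the height $h$. It computes $d(y,h)$ from the fuel $y$, and overwrites the fuel with the result. It then blanks its word, trims it to $n+2$ letters, and halts on the last letter.

Call a word **short** if it has at most $n+1$ letters, and **long** otherwise. Outside state $q_0$, we allow the length to change only between long words. The head can check this locally, since the cells involved lie beyond the fuel.

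We write each instruction so that it specifies both the old and the new contents of its window. It is then a partial injection with a local inverse.

Give the idle word energy $0$, and every other word of $k$ letters energy $\beta k$. Here $\beta$ is an integer with $|\Gamma|e^{-\beta}\le\varepsilon/4$. The machine's partition function is at most $1+\varepsilon/3$, so $F\le\varepsilon$.

The dynamics are as follows. With probability $1/2$, stay put. Otherwise, choose uniformly among the instructions and their inverses. If the choice applies and would change the total energy by $\delta$, perform it with probability $\min(1,e^{-\delta})$. This chain is computable, local and aperiodic, and it obeys detailed balance for (4). Since $\pi$ is finite, the state converges in distribution to $\pi$ conditioned on the connected component of the initial configuration.

Let $\omega_x$ be the halting configuration with fuel $x$. Every configuration has at most one successor under the program, and $\omega_x$ has none. Hence, the property "the program's run from here ends at $\omega_x$" is preserved along edges in both directions, and it characterizes the component of $\omega_x$. This component contains the initial configuration for $x$, since $d(x,0)=x$.

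Consider a configuration in this component whose word is short. The word must grow, so the control state is $q_0$ and the head is on the last letter. The word must pass stage 2, so it is blank. Its fuel and height must then satisfy $d(y,h)=x$. Conversely, every such configuration belongs to the component.

Thus, each pair with $d(y,h)=x$ contributes short configurations of total Boltzmann weight $Ce^{-h}$, where
$$1\le C:=1+\sum_{k=2}^{n+1}e^{-\beta k}\le1+\varepsilon/3 .$$
The short configurations have total weight at least $1$. Conditioned on them, the mean height is exactly $\bar w(x)$, and the probability of being idle is $1/C$.

Meanwhile, all long configurations together, with any fuel and any height, have weight at most
$$2^n\cdot2\sum_{k\ge n+2}(\varepsilon/4)^k\le\varepsilon2^{-n-2}.$$
Therefore, the idle probability is at least $(1-\varepsilon/4)/C\ge1-\varepsilon$. Since $\bar w(x)\le n$, we also have $W(x)\ge(1-2^{-n})\bar w(x)\ge\bar w(x)-1$. ∎

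## Appendix B: The quantum bound

We prove Theorem 7, assuming as before that $R$ is large. Write $D(\nu\|\sigma):=\operatorname{Tr}\nu(\ln\nu-\ln\sigma)$. We use the data processing inequality for $D$ and the operator monotonicity of the logarithm.

We also use the structure of channels with a positive definite fixed point [20, Ch. 6]. The limit $\Pi=\lim_tA_t$ is a channel, and its adjoint $\mathsf E$ is a conditional expectation that preserves $\pi$. That is,
$$\mathsf E(X\mathsf E(Y))=\mathsf E(X)\mathsf E(Y)=\mathsf E(\mathsf E(X)Y),\qquad\operatorname{Tr}\pi\mathsf E(X)=\operatorname{Tr}\pi X .$$
For any real function $k$ of $w$, and any $X$, it follows that
$$\operatorname{Tr}X\,\Pi(k\pi)=\operatorname{Tr}\mathsf E(X)k\pi=\operatorname{Tr}\mathsf E(X)\mathsf E(k)\pi=\operatorname{Tr}X\mathsf E(k)\pi .$$
Thus $\Pi(k\pi)=\mathsf E(k)\pi$. The left side is Hermitian, so $\mathsf E(k)$ commutes with $\pi$.

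For a prefix $a$ of length $j$, put $\nu_a:=\Pi\mu_a\le e^{F+J_j}\pi$, and
$$\theta_j:=F+J_j+\ln R,\qquad k_j:=1+(\theta_j-w)_+,\qquad\ell_j:=\mathsf E(k_j),$$
$$\Phi(a):=D(\nu_a\|\ell_j\pi)=D(\nu_a\|\pi)-\operatorname{Tr}\nu_a\ln\ell_j .$$
Then $1\le\ell_j\le1+\theta_j$ and $\Phi(\emptyset)\le F$. By data processing and continuity, $\Phi(a)=\inf_tD(A_t\mu_a\|A_t(k_j\pi))$. Hence $\Phi$ is upper semicomputable.

The bound on $\nu_a$ gives $\operatorname{Tr}\nu_a(w-\theta_j)_+\le3/R\le1$. Therefore,
$$1\le\bar\ell:=\operatorname{Tr}\nu_a\ell_j=\operatorname{Tr}\nu_ak_j\le\theta_j+2-W(a).\tag{13}$$
A distribution on $\mathbb Z^+$ with mean $W$ has entropy at most $1+\ln(1+W)$. By measuring $w$, we obtain $D(\nu_a\|\pi)\ge W(a)-1-\ln(1+W(a))$. With (13), this yields
$$\Phi(a)\ge W(a)-O(\log R).\tag{14}$$

Next, let $Y:=\mathsf E(1_{w>\theta_j})\ln2$. Since $k_{j+1}\ge k_j+1_{w\le\theta_j}\ln2$, we have $\ell_j+\ln2\le\ell_{j+1}+Y$. The operator $S:=\ln(\ell_{j+1}+Y)-\ln\ell_{j+1}$ is positive semidefinite. Because $\pi$ commutes with $\ell_{j+1}\ge1$ and with $Y\ge0$,
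$$\operatorname{Tr}\pi S=\int_0^1\operatorname{Tr}\pi(\ell_{j+1}+sY)^{-1}Y\,ds\le\operatorname{Tr}\pi Y\le2e^{-\theta_j}.$$
Hence $\operatorname{Tr}\nu_aS\le2/R$. Operator monotonicity, followed by Jensen's inequality for the convex function $t\mapsto\ln(1+(\ln2)/t)$, gives
$$\operatorname{Tr}\nu_a\ln\ell_{j+1}\ge\operatorname{Tr}\nu_a\ln(\ell_j+\ln2)-\frac2R\ge\operatorname{Tr}\nu_a\ln\ell_j+\frac{\ln2}{\bar\ell+1}-\frac2R .$$
Since $\nu_{ab}\le2\nu_a$, we also have
$$\tfrac12\sum_bD(\nu_{ab}\|\pi)=D(\nu_a\|\pi)+\tfrac12\sum_bD(\nu_{ab}\|\nu_a)\le D(\nu_a\|\pi)+\ln2 .$$
Combining the last two displays,
$$\min_b\Phi(ab)\le\Phi(a)+\ln2-\frac{\ln2}{\bar\ell+1}+\frac2R.\tag{15}$$

Now define
$$V(a):=F+J_j+2j/R-\Phi(a),\qquad\rho(a):=F+J_j-W(a)+C'\ln R,$$
where $C'$ is a sufficiently large constant. Then $V$ is lower semicomputable and $V(\emptyset)\ge0$. By (13)–(15),
$$V(a)\le\rho(a),\qquad\max_bV(ab)\ge V(a)+\frac{\ln2}{\rho(a)} .$$

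Run the search of Theorem 5 with $v_j:=J_j/\sqrt N-1$. It advances whenever $\rho(a)<\sqrt N$. If it reaches length $n$, then $\rho(a)\ge V(a)>\sqrt N-1$. In either case, its last prefix has $\rho(a)\ge\sqrt N-1$, and the argument leading to (12) completes the proof. ∎

## References

1. C. H. Bennett, The thermodynamics of computation—a review, *Int. J. Theor. Phys.* **21**, 905 (1982).
2. A. Ebtekar and M. Hutter, Foundations of algorithmic thermodynamics, arXiv:2308.06927.
3. W. H. Zurek, Algorithmic randomness and physical entropy, *Phys. Rev. A* **40**, 4731 (1989); Thermodynamic cost of computation, algorithmic complexity and the information metric, *Nature* **341**, 119 (1989).
4. P. Gács, The Boltzmann entropy and randomness tests, in *Proc. Workshop on Physics and Computation* (IEEE, 1994).
5. Ä. Baumeler and S. Wolf, The free energy of a general computation, arXiv:1901.10290.
6. M. Li and P. Vitányi, Reversibility and adiabatic computation: trading time and space for energy, *Proc. R. Soc. A* **452**, 769 (1996).
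7. A. Kolchinsky, Generalized Zurek's bound on the cost of an individual classical or quantum computation, arXiv:2301.06838.
8. D. Mandal and C. Jarzynski, Work and information processing in a solvable model of Maxwell's demon, *Proc. Natl. Acad. Sci.* **109**, 11641 (2012).
9. N. Merhav, Universal work extraction from individual sequences by finite-state information engines, arXiv:2611.33984.
10. J. D. Norton, Brownian computation is thermodynamically irreversible, *Found. Phys.* **43**, 1384 (2013).
11. P. Strasberg, J. Cerrillo, G. Schaller, and T. Brandes, Thermodynamics of stochastic Turing machines, arXiv:1506.00894.
12. D. Doty, N. Kornerup, A. Luchsinger, L. Orshansky, D. Soloveichik, and D. Woods, Harvesting Brownian motion: zero energy computational sampling, arXiv:2309.06957.
13. E. L. Post, Recursive unsolvability of a problem of Thue, *J. Symb. Logic* **12**, 1 (1947).
14. H. R. Lewis and C. H. Papadimitriou, Symmetric space-bounded computation, *Theor. Comput. Sci.* **19**, 161 (1982).
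15. E. M. Gold, Language identification in the limit, *Inf. Control* **10**, 447 (1967).
16. S. Legg, Is there an elegant universal theory of prediction?, in *Algorithmic Learning Theory* (Springer, 2006).
17. I. Sason and S. Verdú, $f$-divergence inequalities, *IEEE Trans. Inf. Theory* **62**, 5973 (2016).
18. M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 4th ed. (Springer, 2019).
19. U. Krengel, *Ergodic Theorems* (de Gruyter, 1985).
20. M. M. Wolf, *Quantum Channels and Operations: Guided Tour*, lecture notes (2012).
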